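# Two Contestants and One Prize Maximize Total Effort in Large Shortlisted Contests with Regular Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer with a fixed prize budget admits the $m$ ablest of $n$ contestants, whose effort costs are linear. Liu et al. (2025) state that total effort is maximized by a shortlist of linear size with equal prizes, but the strategy behind that statement is generally not an equilibrium. We study the design problem over all symmetric equilibria, including mixed and non-monotone ones. If the ability distribution has a nonpositive or sufficiently small positive extreme-value index, and $n$ is large, the unique optimal contest has two contestants and one prize. For fixed $n$, in contrast, each size from $2$ to $n-1$ is optimal for some distribution under the designer's preferred equilibrium.

## 1 Introduction

A funding agency reads short outlines before it invites full proposals. An architectural competition commissions designs from only a few of the firms that apply. In both cases the organizer screens by ability, and the costly work starts afterwards. If the organizer wants as much work as possible, how many candidates should be invited, and how should the prize money be divided?

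Liu, Li, Li, Qi and Yu [1] pose this question for rank-order contests. Their Theorem 3 prescribes a shortlist of size $kn$, for a constant $k>0$, with equal prizes for everyone but the last. The derivation solves a first-order condition for a strategy that increases in ability. That condition is not sufficient here: a weak contestant who is admitted infers that the field is weak, and may profit from imitating a stronger one. In fact, participation alone bounds total effort by the budget times the expected top ability. This excludes the $\Theta(n)$ gain stated in their Theorem 6.

Later work either assumes that a monotone equilibrium exists [4] or changes the information that contestants receive [2]. We keep the original model and compare its actual equilibria across all shortlist sizes and prize structures.

### 1.1 Main Results

**Model.** There are $n$ contestants with independent abilities drawn from $F$. The designer admits the top $m\ge2$ and divides a unit budget among the ranks. Effort $e$ costs $e/x$ at ability $x$. We consider symmetric Bayesian Nash equilibria (sBNE) in mixed strategies and write $\mathrm{TE}$ for expected total effort. Let $X_{(l)}$ be the $l$-th highest ability, and put
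$$\Delta_n=\mathbb E X_{(1)}-\mathbb E X_{(2)}.$$
The two-contestant winner-take-all contest is denoted by $\mathcal C^{(1,2)}$.

#### 1.1.1 Equilibrium effort

Allowing mixed strategies makes the design problem well posed.

**Theorem 1 (Existence).** *Every shortlist size and prize structure admits an sBNE. Unless all $m$ prizes are equal, no sBNE puts positive probability on a single effort level.*

#### 1.1.2 Optimal contest design

Our main theorem assumes that $F$ has a tail index $\gamma$ in the sense of extreme value theory (Definition 2). The range $\gamma\le0$ includes every bounded distribution whose density is continuous and positive at the upper endpoint. It also includes the beta, exponential, gamma and lognormal distributions.

**Theorem 2 (Optimal Contest for Total Effort).** *There is an absolute constant $\gamma_0>0$ such that the following holds for every $F$ with tail index $\gamma<\gamma_0$.*

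1. *For all $n\ge n_0(F)$, every sBNE of $\mathcal C^{(1,2)}$ yields strictly more total effort than every sBNE of every contest with $m\ge3$. The contest $\mathcal C^{(1,2)}$ is the unique optimum, whether contests are ranked by their best or their worst sBNE.*
2. *If $\gamma\le0$, then as $n\to\infty$, uniformly over contests and their sBNE,*
$$\mathrm{TE}=\mathbb E X_{(1)}-\left(\tfrac12+o(1)\right)\Delta_n\qquad\text{for }\mathcal C^{(1,2)},$$
$$\mathrm{TE}\le\mathbb E X_{(1)}-\left(\min\left\{1,\tfrac{5-\gamma}{6}\right\}-o(1)\right)\Delta_n\qquad\text{for }3\le m\le n.$$

In a short list drawn from a large population, admission is so informative that finalists earn almost no rent and share the budget almost equally in expectation. The designer thus collects at most about the average ability on the list, which is highest for a list of two. A list whose length grows with $n$ can direct the prize to the strongest contestants, but only by leaving them their usual information rents.

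The threshold $n_0$ must depend on $F$.

**Theorem 3 (Every Size Can Be Optimal).** *Fix $n\ge3$. Every sBNE satisfies $\mathrm{TE}\le\mathbb E X_{(1)}$. A contest of size $m$ has an sBNE attaining this bound if and only if its first prize is the whole budget, $m<n$, and*
$$F^{-1}(1-q)\ \text{ is proportional to }\ \Pr[\mathrm{Bin}(n-1,q)\le m-1].$$
*Hence, for each $m\in\{2,\dots,n-1\}$, there is a distribution under which the $m$-contestant winner-take-all contest has an sBNE that beats every sBNE of every other contest.*

#### 1.1.3 Comparison with the contest without a shortlist

Without a shortlist, winner-take-all is optimal and yields $\mathbb E X_{(2)}$ [5].

**Theorem 4 (Value of a Shortlist).** *For every $F$ with finite mean, every $n\ge3$, every contest and every sBNE,*
$$\mathrm{TE}\le29\,\mathbb E X_{(2)}.$$
*No constant below $3/2$ can replace $29$. If $F$ has tail index $\gamma\le0$, the optimal total effort is $\mathbb E X_{(2)}+(\frac12+o(1))\Delta_n$, and its ratio to $\mathbb E X_{(2)}$ tends to $1$.*

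### 1.2 Related Literature

Moldovanu and Sela [5] determine optimal prizes when everyone competes. Sun, Sun, Yan and Jin [3] study entry restriction by ability, and [1] optimizes the size and the prizes jointly.

The closest result is by Sun, Sun, Yan and Wu [4]. For a single prize and perfect screening, they characterize when a symmetric strictly monotone equilibrium exists: ability divided by admission probability must increase with ability. Given such equilibria, they show that admitting two players maximizes revenue. For fixed $F$ and $m$, their condition fails for all large $n$, because the ratio between the admission probabilities of two fixed abilities diverges. Theorem 2 covers this regime and allows arbitrary prizes. The distributions in Theorem 3 lie on the boundary of their condition.

In [2], the authors of [1] note that equilibrium existence is not guaranteed in the earlier models. They restore it by announcing the cutoff ability. The optimal total effort is then $\mathbb E X_{(2)}$ for every size. By Theorem 4, withholding the cutoff does strictly better when $\gamma\le0$ and $n$ is large.

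Krishna and Morgan [6] give conditions for monotone equilibria in all-pay auctions with affiliated signals. Rentschler and Turocy [7] construct non-monotone equilibria for two bidders with discrete types. Chi, Murto and Välimäki [8] show, for binary signals, that non-monotonicity brings both rent dissipation and misallocation. The same tradeoff drives our result. Haimanko [9] proves equilibrium existence in all-pay auctions with interdependent types. Theorem 1 is of that kind, and we prove it because we need symmetry and several prizes.

We use the distributional strategies of Milgrom and Weber [11], and we condition on a cutoff as in [2]. Our lower bound uses the domination principle of one-dimensional potential theory, with an adjustment of abilities reminiscent of Myerson's ironing [12]. Our rent bound for long lists is a finite-difference form of his envelope argument.

## 2 Model and Preliminaries

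There are $n\ge3$ contestants with positive i.i.d. abilities of finite mean. We assume throughout that $Q(q)=F^{-1}(1-q)$ is continuous and strictly decreasing on $(0,1)$. A contestant of ability $x$ has *type* $s=n(1-F(x))$. Types are uniform on $(0,n)$, smaller types are stronger, and type $s$ has ability $v(s)=Q(s/n)$.

The game has three steps.

1. The designer announces $m\in\{2,\dots,n\}$ and prizes $V_1\ge\dots\ge V_m\ge0$ with $\sum_lV_l\le1$.
2. The $m$ strongest contestants are admitted. Each knows her own type and that she was admitted.
3. They choose efforts, and prizes follow the effort ranking, with ties broken uniformly. Type $s$ with effort $b$ receives her prize minus $b/v(s)$.

**Definition 1.** A *strategy* is a measure $\mu$ on effort–type pairs $(b,s)\in[0,\infty)\times(0,n)$ whose type marginal is Lebesgue measure. It is an *sBNE* if, for $\mu$-almost every $(b,s)$, effort $b$ is optimal for an admitted type $s$ when the others independently follow $\mu$.

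If all prizes are equal, nobody works. Otherwise, subtracting $V_m$ from each prize leaves incentives unchanged, and scaling the prizes scales equilibrium efforts. It therefore suffices to study *normalized* contests, for which $V_m=0$ and $\sum_lV_l=1$. We do so from now on. The only normalized contest with $m=2$ is $\mathcal C^{(1,2)}$. Any other two-contestant contest multiplies its equilibrium efforts by $V_1-V_2<1$.

For $\alpha\ge0$, let $w(s)=(s^\alpha-1)/\alpha$, read as $\log s$ when $\alpha=0$.

**Definition 2.** $F$ has *tail index* $\gamma=-\alpha\le0$ if, for some function $a>0$,
$$\frac{Q(q)-Q(sq)}{a(q)}\to w(s)\qquad\text{as }q\downarrow0,\text{ for every }s>0.$$
It has tail index $\gamma>0$ if $Q(sq)/Q(q)\to s^{-\gamma}$ for every $s>0$.

These are the usual domain-of-attraction conditions [13].

## 3 Contestant Equilibrium

### 3.1 Posterior Beliefs

Fix a contestant. Her *cutoff* $c$ is the $m$-th smallest type among the other $n-1$, with $c=n$ if $m=n$. Let $\omega$ be its law. For $m<n$, its density is proportional to $c^{m-1}(1-c/n)^{n-1-m}$. Type $s$ is admitted when $s<c$, which has probability
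$$J(s)=\omega((s,n])=\Pr[\mathrm{Bin}(n-1,s/n)\le m-1].$$

Given $c$, her $m-1$ rivals have independent uniform types on $(0,c)$. Each rival's effort then has distribution function
$$H(b,c)=M(b,c)/c,\qquad\text{where } M(b,c)=\mu([0,b]\times(0,c]).$$
A contestant who beats each rival independently with probability $y$ expects the prize
$$\Phi(y)=\sum_{l=1}^mV_l\binom{m-1}{l-1}y^{m-l}(1-y)^{l-1}.$$
This polynomial increases strictly from $0$ to $V_1$ on $[0,1]$, and $\int_0^1\Phi=1/m$.

If efforts have no atoms, the payoff of an admitted type $s$, multiplied by $J(s)$, is $W(s,b)-bK(s)$, where
$$W(s,b)=\int_{(s,n]}\Phi(H(b,c))\,\omega(dc),\qquad K(s)=\frac{J(s)}{v(s)}.\tag{1}$$

### 3.2 Equilibrium Efforts

**Example 1.** Let $F$ be uniform on $[0,1]$, and take $n=5$, $m=2$ and $V_1=1$. The formula of [1, Theorem 7] assigns the top ability the effort
$$\int_0^1\frac{4t}{4-3t}\,dt=\frac{16}{9}\log4-\frac43\approx1.13.$$
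Abilities near $1$ would pay more than the prize is worth, so this strategy is not an equilibrium.

By Theorem 1, an sBNE exists and (1) applies to every sBNE. The function $W$ is continuous, and so is the equilibrium payoff
$$u(s)=\max_{b\ge0}\{W(s,b)-bK(s)\}\ge0.$$
Every $(b,s)\in\operatorname{supp}\mu$ attains this maximum and satisfies $b\le v(s)$.

Let $\beta(s)$ and $P(s)$ be the means of $b$ and $W(s,b)$ over the efforts of type $s$. Then, with the first identity holding almost everywhere,
$$J\beta=vP-vu,\qquad \mathrm{TE}=\int_0^nJ\beta\,ds,\qquad\int_0^nP\,ds=1.\tag{2}$$

## 4 Optimal Contest Design

We first write the designer's shortfall as misallocation plus rents. We then bound it from above for two contestants and from below for all other sizes. Proofs are in Appendix B.

### 4.1 General Guideline

Define the *loss* $L=\mathbb E X_{(1)}-\mathrm{TE}$. The expected prize money paid to types in $(0,s]$ is $A(s)=\int_0^sP$. The probability that such a type exists is $A^*(s)=1-(1-s/n)^n$.

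**Lemma 1 (Loss Decomposition).** *In every sBNE, $A\le A^*$ and*
$$L=\int_0^n(A^*-A)\,(-dv)+\int_0^nvu\,ds.$$

Scaling abilities scales all efforts, so we may choose units in which $v(1)=1$. We use the tail assumption only through the following property.

**Definition 3.** A sequence of instances $(n,F)$ with $n\to\infty$ is *flat with exponent* $\alpha\ge0$ if, in these units, $v=1-\varepsilon w_n$, where $\varepsilon=\varepsilon_n>0$ tends to $0$, $w_n\to w$ pointwise, and for some constant $C$,
$$1/\varepsilon\le Cn^{\alpha+1},\qquad |w_n(s)|\le C(s^{-1/2}+s^{\alpha+1})\quad(0<s<n).$$

Since each $w_n$ is monotone, the convergence is locally uniform on $(0,\infty)$.

**Lemma 2 (Flat Sequences).**

*(a) A fixed $F$ with tail index $-\alpha\le0$ gives a flat sequence with exponent $\alpha$.*

*(b) Let $F_j$ have tail indices $\gamma_j\in(0,1/8]$ tending to $0$. There are $N_j$ such that $(n_j,F_j)$ is flat with exponent $0$ whenever $n_j\ge N_j$.*

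*(c) Along a flat sequence, $\Delta_n/\varepsilon\to\Gamma(1+\alpha)$ and $\mathbb E X_{(2)}\to1$.*

### 4.2 Two Contestants

For $m=2$, put
$$\varphi(s)=\tfrac{n-1}{n}(1-s/n)^{n-2},\qquad G_t(s)=t\varphi(s)+(1-t/n)^{n-1}.$$
Then $J(s)=G_s(s)$ and
$$G_t(s)-J(s)=\int_t^s(\varphi(r)-\varphi(s))\,dr\ge0.\tag{3}$$
In the coordinate $\varphi$, the function $G_t$ is thus the tangent line to $J$ at $t$. For $0<t\le S<n$, define the *adjusted ability*
$$\hat v(t)=\inf_{0<s\le S}\frac{v(s)G_t(s)}{J(s)}\in[v(S),v(t)].$$

The next bound needs no tail assumption.

**Proposition 1 (Effort Guarantee).** *For every $S\in(0,n)$, every sBNE of $\mathcal C^{(1,2)}$ satisfies*
$$\mathrm{TE}\ge\int_0^S\hat v(t)\left(\frac{J(t)}2-\rho\right)dt,\qquad\text{where }\rho=(1-S/n)^{n-1}.$$

Note that $\frac12\int_0^nvJ=\frac12(\mathbb E X_{(1)}+\mathbb E X_{(2)})$. Up to truncation, the guarantee is therefore the average adjusted ability of the finalists. Along a flat sequence the adjustment is negligible.

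**Proposition 2.** *Along a flat sequence, any sBNE of $\mathcal C^{(1,2)}$ satisfy $\limsup L/\Delta_n\le1/2$.*

### 4.3 Longer Shortlists

For fixed $m$, the limit of a flat sequence is a game in which all abilities equal $1$ and types carry only information. With complete information, its symmetric equilibrium effort would be $\Phi$ of a uniform variable [10]. We show that, if rents vanish, no type works harder than this. The proof varies the type while holding the effort fixed.

**Lemma 3 (Effort in the Limit Game).** *Fix $m\ge2$ and a normalized prize vector, and let $\omega$ have density $c^{m-1}e^{-c}/(m-1)!$. Let $\mu$ be a measure on $[0,1]\times(0,\infty)$ with Lebesgue type marginal and no effort atoms. Suppose that, for each $(b,s)\in\operatorname{supp}\mu$, the function*
$$t\mapsto\int_t^\infty\bigl(\Phi(H(b,c))-b\bigr)\,\omega(dc)$$
*is maximized over $t>0$ at $t=s$. Then $\beta(s)\le1/m$ for almost every $s$.*

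**Proposition 3 (Fixed Size).** *Fix $m\ge2$. Along a flat sequence, for any prize vectors and any sBNE,*
$$\liminf\frac L{\Delta_n}\ge\lambda_m:=\sum_{l=1}^{m-1}\left(1-\frac lm\right)\frac{\Gamma(l+\alpha)}{l!\,\Gamma(1+\alpha)}.$$

The constants $\lambda_m$ increase with $m$, starting from $\lambda_2=1/2$ and $\lambda_3=(5+\alpha)/6$.

When $m$ grows, we distinguish two cases. If strong types face a non-negligible risk of elimination, measured against $\varepsilon$, they win almost nothing. If they do not, they keep their information rents.

**Proposition 4 (Growing Size).** *Along a flat sequence with $m\to\infty$ at any rate, for any prize vectors and any sBNE, $\liminf L/\Delta_n\ge1$.*

Propositions 2–4 yield Theorem 2. Theorem 3 follows by determining when both terms in Lemma 1 vanish.

## 5 Shortlist vs. No Shortlist

Without a shortlist, the loss is exactly $\Delta_n$. For $\gamma\le0$, Theorem 2 shows that the best shortlist removes asymptotically half of it.

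For heavy tails, $\mathbb E X_{(1)}$ can be far larger than $\mathbb E X_{(2)}$, so the participation bound says little. The uniform bound in Theorem 4 comes from another deviation. An exceptionally strong contestant is unlikely to meet a comparable rival, so she can nearly secure the first prize by matching the highest effort of weaker types. Appendix C applies this observation at each dyadic scale.

## 6 Towards Practical Applications

The table evaluates the three distributions used in [1], with $h_n=\sum_{l\le n}1/l$. The middle columns have errors $o(1/n)$ in the first two rows and $o(1)$ in the third.

| $F(x)$ | Optimal contest | No shortlist | Limiting upper bound for the design of [1] |
|---|---|---|---|
| $x$ | $1-\frac3{2n}$ | $1-\frac2n$ | $0.925$ (with $k\approx0.1507$) |
| $x^2$ | $1-\frac3{4n}$ | $1-\frac1n$ | $0.947$ (with $k\approx0.2067$) |
| $1-e^{-x}$ | $h_n-\frac12$ | $h_n-1$ | $3.34$ (with $k\approx0.0970$) |

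The last column uses $\mathrm{TE}\le\int vP\le\sum_lV_l\,\mathbb E X_{(l)}$, which tends to $\frac1k\int_0^kQ$ for $kn-1$ equal prizes. In all three cases, that design is eventually worse than using no shortlist.

## 7 Conclusion and Future Works

For linear costs, symmetric equilibria and tail index below $\gamma_0$, two contestants and one prize are optimal in every sufficiently large population. Our compactness argument does not give explicit values of $n_0(F)$ or $\gamma_0$.

We do not know whether Theorem 2(1) extends to all $\gamma<1$, or whether $3/2$ is the best constant in Theorem 4. Nonlinear costs and asymmetric equilibria also remain to be studied.

## A Missing Proofs in Section 3

For $\eta\ge0$, the *$\eta$-noisy contest* ranks contestants by the score $b+\eta\xi$, where the $\xi$ are independent and uniform on $[0,1]$. Let
$$\Phi_*(d)=\min_{0\le y\le1-d}\bigl(\Phi(y+d)-\Phi(y)\bigr).$$
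This function is positive and nondecreasing on $(0,1]$.

**Lemma 4 (No Bunching).** *Suppose that, in an sBNE of the $\eta$-noisy contest, the types in $(0,T]$, with $T<n$, put mass $z>0$ on an effort interval of length $\ell$. Then*
$$\int_{(T,n]}\Phi_*\!\left(\frac z{2c}\right)\omega(dc)\le\frac{2(\ell+\eta)}{v(T)}.$$

*Proof.* Let all this mass deviate to an effort just above the interval's right endpoint plus $\eta$. Weight payoffs by $J$, as in (1). Since $K\le1/v(T)$ on $(0,T]$, the total extra cost is at most $z(\ell+\eta)/v(T)$, up to an arbitrarily small amount.

No deviator's rank worsens. Order the mass by its original scores, breaking ties by independent uniform draws. Each member of the lower half now overtakes the upper half. For every cutoff $c>T$, her chance of beating a given rival rises by at least $z/(2c)$. The total gain is thus at least $z/2$ times the displayed integral. In equilibrium it cannot exceed the extra cost. ∎

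### Proof of Theorem 1

With equal prizes, zero effort is an sBNE. For a normalized contest, Lemma 4 with $\ell=\eta=0$ excludes effort atoms.

For existence, let $\mathcal M$ be the set of strategies carried by $\{b\le v(s)\}$. It is nonempty, convex, tight and weakly closed, hence weakly compact. For $\eta>0$, the noisy analogue $W^\eta_\mu(s,b)$ of $W$ is bounded and jointly continuous in $(\mu,s,b)$. The function $bK(s)$ is continuous and at most $1$ on $\{b\le v(s)\}$. Therefore
$$(\mu',\mu)\mapsto\int\bigl(W^\eta_\mu(s,b)-bK(s)\bigr)\,d\mu'$$
is continuous on $\mathcal M^2$ and affine in $\mu'$.

A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point [14]. Applied to the maximizers in $\mu'$, this gives a fixed point $\mu^\eta$. Efforts above $v(s)$ are worse than zero, so $\mu^\eta$ is an sBNE of the noisy contest.

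Let $\mu$ be a weak limit of $\mu^\eta$ along a sequence $\eta\to0$. If $\mu$ had an effort atom, Lemma 4 would fail for a short interval around it and small $\eta$. So $\mu$ has none. For each $c$, the score distribution functions then converge uniformly to $H(\cdot,c)$, and hence $W^\eta_{\mu^\eta}\to W$ uniformly. Each point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu^\eta$, so the best-response inequalities pass to the limit. ∎

## B Missing Proofs in Section 4

### Proof of Lemma 1

Types in $(0,s]$ receive at most the unit budget, and only when one of them exists. Thus $A\le A^*$. By (2), $L=\int v\,d(A^*-A)+\int vu$. Write $v(s)=v(n-)+\int_s^n(-dv)$, apply Tonelli's theorem to $dA^*$ and $dA$, and use $A(n)=A^*(n)=1$. ∎

### Proof of Lemma 2

(a) Take $\varepsilon=a(1/n)/Q(1/n)$, so that $w_n(s)=(Q(1/n)-Q(s/n))/a(1/n)\to w(s)$. Positivity of abilities gives $\varepsilon w_n(s)<1$. Since $w$ is unbounded above, $\varepsilon\to0$.

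Let $d(q)=Q(q)-Q(2q)$. Then $d(q)\sim w(2)a(q)$ and $d(2q)/d(q)\to2^\alpha$. Choose $q_0<1/4$ such that
$$2^{-1/2}\le d(2q)/d(q)\le2^{\alpha+1}\qquad(q\le q_0).$$
Summing over dyadic intervals gives $|w_n(s)|\le Cs^{-1/2}$ for $s\le1$, and $w_n(s)\le Cs^{\alpha+1}$ for $1\le s\le q_0n$. Iterating the upper bound gives $1/a(1/n)=O(n^{\alpha+1})$. Hence
$$1/\varepsilon=w_n(q_0n)+Q(q_0)/a(1/n)=O(n^{\alpha+1}).$$
For $s>q_0n$, use $w_n(s)\le1/\varepsilon$.

(b) Take $\varepsilon=\gamma_j$. Choose $q_j<1/2$ with $Q(q)/Q(2q)\le2^{2\varepsilon}$ for $q\le q_j$, and require $n\ge1/(\varepsilon q_j)$. There are three ranges.

- For $s\le1$, we have $v(s)\le(2/s)^{2\varepsilon}$, so $|w_n(s)|\le2(2/s)^{1/4}\log(2/s)$.
- For $1\le s\le q_jn$, we have $v(s)\ge(2s)^{-2\varepsilon}$, so $w_n(s)\le2\log(2s)$.
- For larger $s$, we have $w_n(s)\le1/\varepsilon\le s$.

Take $N_j\ge j$ so large that, in addition, $w_n$ is within $1/j$ of $(1-s^{-\varepsilon})/\varepsilon$ on $[1/j,j]$ for all $n\ge N_j$. Then $w_{n_j}\to\log$.

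(c) The densities of the two smallest types converge to $e^{-s}$ and $se^{-s}$. For $n\ge4$ their sum is at most $(s+2)e^{-s/2}$. Dominated convergence gives $\mathbb E X_{(2)}=1+O(\varepsilon)$ and
$$\Delta_n/\varepsilon\to\int_0^\infty w(s)(s-1)e^{-s}ds=\int_0^\infty s^\alpha e^{-s}ds.\qquad∎$$

### Proof of Proposition 1

Types $s$ and $r$ are the finalists exactly when all other types exceed $\max(s,r)$. Therefore
$$W(s,b)=\int_{[0,b]\times(0,n)}\min\{\varphi(s),\varphi(r)\}\,\mu(db',dr),\qquad J(s)=\int_0^n\min\{\varphi(s),\varphi(r)\}\,dr.$$
The kernel is symmetric, so Tonelli's theorem gives
$$\mathrm{TE}=\int_0^n\!\int_0^\infty\bigl(J(t)-W(t,b)\bigr)\,db\,dt.\tag{4}$$
We claim that
$$W(t,b)\le bJ(t)/\hat v(t)+\rho\qquad(t\le S,\ b\ge0).\tag{5}$$
The integrand in (4) is nonnegative. Given (5), the inner integral for $t\le S$ is at least $\hat v(J-\rho)_+^2/(2J)\ge\hat v(J/2-\rho)$, which proves the proposition.

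*Step 1: the marginal return to effort.* Rivals of type above $S$ contribute at most $\int_S^n\varphi=\rho$ to $W$. Let $\widetilde W$ be the contribution of the remaining rivals.

Parametrize their efforts by $y=M(b,S)\in(0,S)$, with increasing generalized inverse $b(y)$. Since there are no effort atoms, $y$ has Lebesgue distribution. Let $\nu_y$ be the conditional law of the type given $y$. Then
$$\widetilde W(s,b)=\int_0^{M(b,S)}p_y(s)\,dy,\qquad p_y(s)=\int\min\{\varphi(s),\varphi(r)\}\,\nu_y(dr).$$

For almost every $y$, three facts hold:

- the derivative $b'(y)$ exists;
- $(b(y),s)\in\operatorname{supp}\mu$ for all $s\in\operatorname{supp}\nu_y\subset(0,S]$;
- $\frac d{dy}\widetilde W(s,b(y))=p_y(s)$ for all $s$.

The third is Lebesgue's differentiation theorem for rational $s$. It extends to all $s$ because the $p_y$ are uniformly Lipschitz.

Fix such a $y$. A type $s\in\operatorname{supp}\nu_y$ cannot gain by raising her effort from $b(y)$, and $W-\widetilde W$ is nondecreasing in effort. Hence
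$$p_y(s)\le b'(y)K(s)\le\frac{b'(y)}{\hat v(t)}G_t(s)\qquad(s\in\operatorname{supp}\nu_y).\tag{6}$$

*Step 2: extension to $s=t$.* Regard the two outer terms of (6) as functions of $\varphi(s)$. The right one is affine, with nonnegative slope and intercept. Suppose that $t\notin\operatorname{supp}\nu_y$.

- If $t$ lies in a gap of the support, $p_y$ is affine on that gap, and we interpolate between its ends.
- If $t$ is smaller than the whole support, $p_y$ is constant between $t$ and the nearest support point, while the right side is at least as large at $t$.
- If $t$ is larger than the whole support, $p_y$ is proportional to $\varphi$ beyond the last support point, while the right side divided by $\varphi$ does not decrease there.

In every case $p_y(t)\le b'(y)J(t)/\hat v(t)$. Integrating over $y$ and using $\int_0^{M(b,S)}b'(y)\,dy\le b$ gives (5). ∎

### Proof of Proposition 2

Take $S=\log^2(1/\varepsilon)=O(\log^2n)$ and $\delta=\varepsilon^{1/4}$. For $n\ge4$ and $r<s$, Bernoulli's inequality gives $\varphi(r)/\varphi(s)\ge1+(s-r)/2$. Also $J(s)\le(s+2)\varphi(s)\le(s+2)e^{-s/2}$. By (3),
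$$\frac{G_t(s)}{J(s)}\ge1+\frac{(s-t)^2}{4(s+2)}\qquad(s>t).$$

If $t+\delta<s\le S$, it follows that
$$\frac{v(s)G_t(s)}{J(s)}\ge\bigl(1-O(\varepsilon S^{\alpha+1})\bigr)\left(1+\frac{\sqrt\varepsilon}{4(S+2)}\right).$$
For large $n$ this exceeds $v(\delta)=1+O(\varepsilon^{7/8})$, and hence exceeds $v(t+\delta)$. If $s\le t+\delta$, the left side is at least $v(s)\ge v(t+\delta)$. Thus $\hat v(t)\ge v(t+\delta)$ for all $t\le S$.

By dominated convergence,
$$\int_0^S(v-\hat v)J\le\varepsilon\int_0^S\bigl(w_n(t+\delta)-w_n(t)\bigr)J(t)\,dt=o(\varepsilon).$$
Both $\rho\int_0^Sv$ and $\int_S^nvJ$ are $O(Se^{-S/2})=o(\varepsilon)$. Proposition 1 therefore gives
$$\mathrm{TE}\ge\tfrac12\int_0^nvJ-o(\varepsilon)=\mathbb E X_{(1)}-\tfrac12\Delta_n-o(\varepsilon).$$
Lemma 2(c) completes the proof. ∎

### Proof of Lemma 3

The function $H(b,\cdot)$ is continuous. So at each $(b,s)\in\operatorname{supp}\mu$, the hypothesis gives
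$$\Phi(H(b,s))=b,\qquad\int_s^t\bigl(\Phi(H(b,c))-b\bigr)\,\omega(dc)\ge0\quad(t>0),\tag{7}$$
where the integral is oriented.

Fix $\theta\in(0,1)$ and $b=\Phi(\theta)$. We claim that $\partial_cM(b,c)\ge\theta$ wherever this derivative exists. Suppose instead that it equals $d<\theta$ at $s_0>0$. On $I=[s_0-\delta,s_0+\delta]$, as $\delta\to0$, we have uniformly
$$M(b,c)-M(b,c')=d(c-c')+o(\delta).$$

Since $d<1$, a positive mass of types in $I$ exerts more than $b$. By compactness, there is a point $(b',s)\in\operatorname{supp}\mu$ with $s\in I$ and $b'\ge b$ for which $b'$ is least. Minimality and the absence of atoms give $\mu((b,b']\times I)=0$. Thus $M(b',\cdot)$ and $M(b,\cdot)$ have the same increments on $I$.

Let $\theta'=H(b',s)$. By (7), $\Phi(\theta')=b'$, so $\theta'\ge\theta$. For $c\in I$,
$$c\bigl(H(b',c)-\theta'\bigr)=-(\theta'-d)(c-s)+o(\delta).\tag{8}$$

Let $t$ be an endpoint of $I$ with $|t-s|\ge\delta$, and first suppose $t>s$. Put $a=(\theta-d)/(4s_0)$. By (8), $H(b',c)\le\theta'+o(\delta)$ on $[s,t]$. On the half of $[s,t]$ farther from $s$, it gives $H(b',c)\le\theta'-a\delta$.

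The range $Y$ of $H(b',\cdot)$ on $[s,t]$ is an interval of length $O(\delta)$ containing $[\theta'-a\delta,\theta']$. Let $\Lambda=\max_Y\Phi'>0$. The polynomial $\Phi'$ is nonnegative on $Y$ and has bounded degree. Its mean over a subinterval occupying at least a fixed fraction of $Y$ is therefore at least a fixed multiple of $\Lambda$. (Rescale $Y$ to $[0,1]$ and use compactness of the polynomials of that degree with supremum norm one.) Hence
$$\Phi(\theta')-\Phi(\theta'-a\delta)\ge a'\Lambda\delta,$$
with $a'>0$ independent of $\delta$.

So $\Phi(H(b',c))-b'$ is at most $\Lambda\,o(\delta)$ on the near half of $[s,t]$, and at most $-a'\Lambda\delta$ on the far half. The density of $\omega$ is continuous and positive at $s_0$. For small $\delta$ the integral in (7) is therefore negative, a contradiction.

If $t<s$, equation (8) gives $H(b',c)\ge\theta'-o(\delta)$ on $[t,s]$, and $H(b',c)\ge\theta'+a\delta$ on the far half. The same estimate makes the integral from $t$ to $s$ positive, again contradicting (7). This proves the claim.

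For almost every $s$ and all rational $\theta$, the derivative $\partial_cM(\Phi(\theta),s)$ is the probability that type $s$ exerts at most $\Phi(\theta)$. Her effort is thus stochastically dominated by $\Phi$ of a uniform variable, whose mean is $1/m$. ∎

### Proof of Proposition 3

Index the equilibrium objects by $n$. Pass to a subsequence on which $L/\varepsilon$ tends to its lower limit, which we may assume finite. By Lemma 1, $\int u_n\to0$ over every compact subinterval of $(0,\infty)$.

Types above any $\delta>0$ exert at most $v(\delta)\to1$. Along a further subsequence, the prize vectors converge, and $\mu_n$ converges weakly on each strip $[0,\infty)\times[\delta,T]$. The limit $\mu$ lives on $[0,1]\times(0,\infty)$ and has Lebesgue type marginal. The cutoff densities converge in $L^1$ to the density in Lemma 3. Lemma 4, applied to short intervals, shows that $\mu$ has no effort atoms.

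Define $H,W,J,\beta$ from these limits. Then $H_n(\cdot,c)\to H(\cdot,c)$ uniformly for each $c$. Hence $W_n\to W$ and $K_n\to J$ locally uniformly, and
$$u_n(s)\to\max_{0\le b\le2}\{W(s,b)-bJ(s)\}$$
locally uniformly. This limit is continuous and nonnegative, and its integral is zero. So it vanishes.

Points of $\operatorname{supp}\mu$ are limits of points of $\operatorname{supp}\mu_n$. Thus $W(s,b)-bJ(s)$ is nonpositive everywhere and zero on $\operatorname{supp}\mu$. Lemma 3 applies, and
$$A_n(s)\to\int_0^s\beta J\le\frac1m\int_0^sJ=\frac1m\sum_{l=1}^m\Pr[\mathrm{Poisson}(s)\ge l].$$

The convergence is locally uniform because each $A_n$ is $1$-Lipschitz. Also $dw_n\to s^{\alpha-1}ds$ weakly on compact intervals. Restrict the first integral of Lemma 1 to such an interval, take the limit, and then enlarge the interval. This gives
$$\liminf\frac L\varepsilon\ge\int_0^\infty\sum_{l=1}^{m-1}\left(1-\frac lm\right)\frac{s^le^{-s}}{l!}\,s^{\alpha-1}ds=\lambda_m\Gamma(1+\alpha).$$
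Now apply Lemma 2(c). ∎

### Proof of Proposition 4

As before, we may pass to a subsequence on which $L/\varepsilon$ converges to a finite lower limit. Then $\int u=O(\varepsilon)$ on compact subintervals of $(0,\infty)$. Since $0\le P\le1$, we may also assume that $P$ converges weak-$*$ on bounded intervals to some $P_\infty$.

Put $A_\infty(s)=\int_0^sP_\infty$. Lemma 1 gives
$$A_\infty(s)\le1-e^{-s},\qquad\int_0^\infty\bigl(1-e^{-s}-A_\infty(s)\bigr)s^{\alpha-1}ds<\infty.$$
As $\alpha\ge0$, this forces
$$A_\infty(\infty)=1.\tag{9}$$

*Step 1: the elimination probability $R(s)=1-J(s)$ is $o(\varepsilon)$ for each fixed $s$.*

Otherwise $R(s_0)/\varepsilon$ is bounded away from zero for some $s_0$ along a subsequence. In particular $m<n$ there. For fixed $s<t$ and large $n$, the cutoff density gives
$$R(s)/R(t)\le e^{2t}(s/t)^m\to0.$$
Fix $T>s_0$ and $\eta\in(0,T/2)$. Choose $t\in[2T,3T]$, depending on $n$, with $u(t)=O(\varepsilon)$. Both $\varepsilon$ and $R(T)$ are then $o(R(t))$.

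Let $b$ be the largest effort with $\mu((b,\infty)\times[\eta,T])=\eta$. It exists because efforts have no atoms. By maximality, $(b,s)\in\operatorname{supp}\mu$ for some $s\in[\eta,T]$. Type $t$ can also choose $b$, so
$$u(t)\ge u(s)-\int_s^t\Phi(H(b,c))\,\omega(dc)+b\bigl(K(s)-K(t)\bigr).\tag{10}$$

For $c\in[T,t]$ we have $H(b,c)\le1-\eta/(3T)$. Monotonicity of $\Phi$ and $\int_0^1\Phi=1/m$ give $\Phi(y)\le1/(m(1-y))$. The integral in (10) is therefore at most
$$R(T)+\frac{3T}{m\eta}R(t)=o(R(t)).$$
On the other hand,
$$K(s)-K(t)=R(t)-R(s)+O(\varepsilon)=(1-o(1))R(t).$$
So (10) forces $b\to0$.

Apart from a mass $2\eta$, the types in $(0,T]$ lie in $[\eta,T]$ and exert at most $b$. Hence
$$A(T)\le2\eta+\int_\eta^T(u+bK)=2\eta+o(1).$$
Since $\eta$ and $T$ are arbitrary, $A_\infty\equiv0$. This contradicts (9).

*Step 2: rents.* Put $h=v/J$ and $U=hu=\max_b\{hW(\cdot,b)-b\}\ge0$. If $s<t$, then $W(s,b)\ge W(t,b)$. Letting type $s$ imitate type $t$ gives, for almost every $t$,
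$$U(s)-U(t)\ge(h(s)-h(t))P(t).$$
By Step 1, $h(s)-h(t)=\varepsilon(w(t)-w(s))+o(\varepsilon)$, uniformly on compact sets.

Fix $0<2\tau<T$, and let $g(t)=(t-2\tau)_+/\tau$. Since $g(t+\tau)-g(t)\le1$ and $U\ge0$,
$$\int_\tau^TU\ge\int_{2\tau}^Tg(t)\bigl(U(t-\tau)-U(t)\bigr)dt\ge\varepsilon\int_{2\tau}^T(t-2\tau)\frac{w(t)-w(t-\tau)}\tau P(t)\,dt-o(\varepsilon).$$

By Lemma 1, $L\ge\int vu=\int JU$, and $J\to1$ uniformly on $[\tau,T]$. Let $n\to\infty$, and then let $\tau\to0$ and $T\to\infty$. Fatou's lemma gives
$$\liminf L/\varepsilon\ge\int_0^\infty t^\alpha P_\infty(t)\,dt.$$
By (9), $P_\infty$ is a probability density. It stochastically dominates the unit exponential distribution because $A_\infty(s)\le1-e^{-s}$. The last integral is therefore at least $\Gamma(1+\alpha)$. Apply Lemma 2(c). ∎

### Proof of Theorem 2

Consider a flat sequence. For $\mathcal C^{(1,2)}$ and any choice of equilibria, Propositions 2 and 3 give $L/\Delta_n\to1/2$.

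Any sequence of sizes $m\ge3$ has a subsequence that is constant or tends to infinity. For any such contests and equilibria, Propositions 3 and 4 therefore give
$$\liminf L/\Delta_n\ge\min\{1,(5+\alpha)/6\}\ge5/6.$$
These bounds hold for all sequences of choices, so they are uniform. The strict comparison in part 1 thus holds eventually along every flat sequence.

By Lemma 2(a), this proves that comparison and part 2 for $\gamma\le0$. If no $\gamma_0>0$ worked, there would be distributions $F_j$ with positive indices tending to $0$, each violating the comparison for infinitely many $n$. Lemma 2(b) would then give a flat sequence of violations, which is impossible.

Finally, all other two-contestant contests are scaled-down copies of $\mathcal C^{(1,2)}$. So the optimum is unique under either ranking. ∎

### Proof of Theorem 3

The bound $\mathrm{TE}\le\mathbb E X_{(1)}$ follows from Lemma 1.

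*Sufficiency.* Scale abilities so that $v=J$, that is, $K\equiv1$. Let type $t$ exert $b(t)=(1-t/n)^{n-1}$. A type $s$ who chooses $b(t)$ wins only if all other types exceed $t$. Hence $W(s,b(t))\le b(t)$, with equality at $t=s$. Efforts $0$ and $b\ge1$ also give no positive payoff. So this strategy is an sBNE with $u=0$ and $A=A^*$, and $L=0$.

*Necessity.* Suppose $L=0$. The contest must already be normalized, since otherwise normalizing it would raise effort above the bound. Lemma 1 and continuity give $u\equiv0$ and $A\equiv A^*$. The second identity, applied at rational $s$, shows that the strongest contestant almost surely receives the whole budget. Thus $V_1=1$.

The effort–type pairs of the two strongest contestants have a law equivalent to $\mu\otimes\mu$ restricted to ordered types. So for almost every two pairs, the stronger type exerts more. Since there are no atoms, every $(b,t)\in\operatorname{supp}\mu$ satisfies
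$$H(b,c)=(1-t/c)_+,\qquad bK(t)=W(t,b)=(1-t/n)^{n-1}.$$
Every $t\in(0,n)$ occurs in such a pair. For $s,t$ in a compact subinterval of $(0,n)$, the identity $u\equiv0$ and (1) give
$$bK(s)\ge W(s,b)\ge W(t,b)-C(s-t)^2=bK(t)-C(s-t)^2.$$
Here $b$ is bounded away from zero. Exchanging $s$ and $t$ yields $|K(s)-K(t)|\le C'(s-t)^2$, so $K$ is constant. Thus $v$ is proportional to $J$. Since $v$ is strictly decreasing, $m<n$.

The functions $J$ for different sizes are distinct and all tend to $1$ at $s=0$. No two are proportional, so at most one contest attains the bound for a given $F$. For $2\le m<n$, the function $J$ is continuous, positive and strictly decreasing on $(0,n)$, so it defines an admissible distribution. ∎

## C Missing Proofs in Section 5

### Proof of Theorem 4

Let $\bar b(t)\le v(t)$ be the essential supremum of the efforts of types above $t$. Take $s<t\le1$, and consider a type in $(s,t]$ who deviates to $\bar b(t)$. She is admitted and wins $V_1$ whenever all other types exceed $t$. This event has probability at least $1-t$, also conditionally on admission. No effort earns more than $V_1\le1$, so
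$$\bar b(s)\le\bar b(t)+t\,v(s).$$
Iterating gives
$$\bar b(2^{-j})\le v(1)+\sum_{i=1}^j2^{1-i}v(2^{-i}).$$

By (2), types above $1$ contribute at most $v(1)$ to total effort. Therefore
$$\mathrm{TE}\le v(1)+\sum_{j\ge1}2^{-j}\bar b(2^{-j})\le4\sum_{i\ge0}4^{-i}v(2^{-i})\le\frac{32}3\int_0^1s\,v(s)\,ds.$$
On $(0,1]$, the second smallest type has density $\frac{n-1}ns(1-s/n)^{n-2}\ge s/e$. Hence
$$\mathrm{TE}\le\frac{32e}3\,\mathbb E X_{(2)}<29\,\mathbb E X_{(2)}.$$

For the lower bound on the constant, take the distribution of Theorem 3 with $m=2$ and $v=J$. As $n\to\infty$,
$$\mathrm{TE}=\mathbb E X_{(1)}\to\int_0^\infty(1+s)e^{-2s}ds=\frac34,\qquad\mathbb E X_{(2)}\to\int_0^\infty s(1+s)e^{-2s}ds=\frac12.$$

The statement for $\gamma\le0$ follows from Theorem 2 and Lemma 2(c). ∎
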